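# Bounded Cycle Synthesis Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Finkbeiner and Klein that the number of cycles needed to implement a realizable LTL specification by a Mealy machine is triply exponential in the worst case. The upper bound follows from the classical bound on the number of states. For the lower bound, we specify a set of $n$-bit addresses with insertion and deletion. The formula has size $\Theta(n)$, has $n+2$ inputs and one output, and uses only the temporal operators *eventually* and *always*. Every implementation has at least $2^{2^{2^n-2}}$ cycles. Independently, we give a new SAT encoding of the cycle bound, with a short correctness proof, that fits within the size bounds stated for the original encoding.

## 1 Introduction

Reactive synthesis turns a temporal specification into a machine that is correct by construction. A designer who wants to read the result also needs it to be simple. Bounded Synthesis [5] addresses this by limiting the number of states. Finkbeiner and Klein [3] proposed to limit the number of simple cycles as well, and asked how many cycles a specification can force. Their answer is triply exponential: this many cycles always suffice, and some specifications of linear size require them [3, Theorems 1 and 2].

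The difficult half is the lower bound. The proof in [3], inspired by Alur and La Torre [1], starts from a monitor for a nested request-response property. It describes the states of the monitor by maps from vectors to sets of vectors, and lets the environment run a binary counter on these maps to obtain one long cycle. A gadget with two further signals then turns the long cycle into many cycles. The later exposition [4] quotes the result from [3], and we know of no simpler published proof.

In this paper, we need neither the counter nor the gadget. We ask the system to maintain a set of $n$-bit addresses. The obvious implementation is a hypercube of dimension $2^n$, and no other implementation has fewer cycles. Each new dimension of the cube at least squares the number of paths between two neighbors. This gives the third exponential directly, and without the *next* operator used in [3].

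The ingredients are familiar. Forcing an automaton to remember a set of bit vectors is the standard source of doubly exponential lower bounds for LTL [6,7]. Tying a property of the inputs to the limit behavior of one output is taken from [3]. We compare implementations by the Myhill–Nerode argument. The squaring step is the reflection used to build Gray codes, applied to two independent halves. Much sharper cycle counts for the cube are known [2], but we do not need them.

Section 3 contains the whole proof of the triply exponential bounds. Section 4 is independent of it and treats the other principal result of [3], the reduction of Bounded Cycle Synthesis to SAT. There we replace the original formula by a new one, which needs no unfoldings and no strongly connected components.

## 2 Preliminaries

A *Mealy machine* $\mathcal M=(\mathcal I,\mathcal O,T,t_I,\delta,\lambda)$ has finite sets $\mathcal I$ and $\mathcal O$ of input and output signals, a finite set $T$ of states, an initial state $t_I$, transitions $\delta\colon T\times2^{\mathcal I}\to T$, and outputs $\lambda\colon T\times2^{\mathcal I}\to2^{\mathcal O}$. It *implements* an LTL formula $\varphi$ if every infinite input word, combined with the outputs that $\mathcal M$ produces on it, satisfies $\varphi$. A formula with an implementation is *realizable*.

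We write $|\varphi|$ for the number of subformulas of $\varphi$. The formula $\Diamond\psi$ holds at a position if $\psi$ holds there or later, and $\Box\psi$ holds if $\psi$ holds there and at all later positions. In particular, the truth of $\Diamond\Box\psi$ on a word does not depend on the position.

A path in a directed graph is *simple* if it repeats no vertex. A *cycle* is a set of edges $\{(v_0,v_1),\dots,(v_{\ell-1},v_0)\}$, where $\ell\ge1$ and the $v_i$ are distinct. As in [3], the cycles of $\mathcal M$ are those of its unlabeled state graph, which has an edge $(t,t')$ whenever $\delta(t,\nu)=t'$ for some $\nu$.

## 3 Bounds on the number of cycles

### 3.1 Upper bounds

Like [3], we use the classical bound on the number of states [8,9]: there is a constant $\kappa$ such that every realizable $\varphi$ has an implementation with at most $2^{2^{\kappa|\varphi|}}$ states.

**Theorem 1.** *Every realizable LTL formula $\varphi$ has an implementation with at most $2^{2^{2^{O(|\varphi|)}}}$ cycles.*

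*Proof.* A cycle is determined by recording, for each state, either its successor on the cycle or its absence from the cycle. Hence, a machine with $N$ states and maximal outdegree $d\le N$ has at most $(d+1)^N\le2^{N^2}$ cycles. Take $N\le2^{2^{\kappa|\varphi|}}$. ∎

### 3.2 Lower bounds

Fix $n\ge1$, and let $\mathcal I=\{a_1,\dots,a_n,\mathit{ins},\mathit{del}\}$ and $\mathcal O=\{s\}$. An *address* is a subset of $\{a_1,\dots,a_n\}$. An input letter $\nu$ carries the address $x=\nu\cap\{a_1,\dots,a_n\}$ and acts on a set $X$ of addresses by

$$
X\cdot\nu=\begin{cases}
X\setminus\{x\}&\text{if }\mathit{del}\in\nu,\\
X\cup\{x\}&\text{if }\mathit{ins}\in\nu\text{ and }\mathit{del}\notin\nu,\\
X&\text{otherwise.}
\end{cases}
$$

Let $\mathcal M_n$ be the machine whose states are the sets of addresses, with initial state $\emptyset$ and $\delta(X,\nu)=X\cdot\nu$. It outputs $s$ iff the address of $\nu$ belongs to $X$. We write $S(u)$ for its state after the finite input word $u$. All of its states are reachable.

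Our specification says that if the environment eventually repeats one address forever, with no command, then the output must eventually tell whether this address is in the set:

$$
\mathit{hit}=\bigwedge_{i=1}^n\,(a_i\leftrightarrow\Diamond\Box a_i),
$$

$$
\varphi_n=\Diamond\Box(\mathit{hit}\wedge\neg\mathit{ins}\wedge\neg\mathit{del})\ \to\ \Big(\Diamond\Box s\leftrightarrow\Diamond\big(\mathit{hit}\wedge\mathit{ins}\wedge\Box\neg(\mathit{hit}\wedge\mathit{del})\big)\Big).
$$

We first show that $\mathcal M_n$ is the best possible implementation.

**Lemma 1.** *The machine $\mathcal M_n$ implements $\varphi_n$, and every implementation of $\varphi_n$ has at least as many cycles as $\mathcal M_n$.*

*Proof.* On any word, $\mathit{hit}$ holds exactly at the positions that carry the address $\{a_i\mid\Diamond\Box a_i\text{ holds}\}$. So the premise of $\varphi_n$ holds exactly on the inputs of the form $ux^\omega$ with $x$ an address, and on such an input $\mathit{hit}$ marks the positions carrying $x$. The right side of the equivalence then says that $x$ is inserted at some position and is not deleted there or later, that is, $x\in S(u)$. Thus, a machine implements $\varphi_n$ iff, for all $u$ and $x$,

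$$
\text{its output on }ux^\omega\text{ satisfies }\Diamond\Box s\iff x\in S(u).\tag{$*$}
$$

The machine $\mathcal M_n$ has this property.

Now let $\mathcal M$ be any implementation. If $u$ and $u'$ lead to the same state of $\mathcal M$, then for every $x$ its outputs on $ux^\omega$ and $u'x^\omega$ have a common suffix. By $(*)$, $S(u)=S(u')$. We can therefore label each reachable state $t$ by $h(t)=S(u)$, where $u$ is any word leading to $t$. The labels satisfy $h(\delta(t,\nu))=h(t)\cdot\nu$.

Let $c$ be a cycle of $\mathcal M_n$. For each $X$ on $c$, choose a letter $\nu_X$ that takes $X$ to its successor on $c$. Start in a reachable state of $\mathcal M$ whose label is on $c$, and in each state $t$ supply the input $\nu_{h(t)}$. The first repetition of a state closes a cycle $c'$ of $\mathcal M$. Along $c'$, the labels follow $c$ and return to their starting point, so they go around $c$ one or more times. Hence, $h$ maps the edges of $c'$ onto the edges of $c$. So $c'$ determines $c$, and the map $c\mapsto c'$ is injective. ∎

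It remains to count cycles in a single, explicit machine.

**Lemma 2.** *The machine $\mathcal M_n$ has at least $2^{2^{2^n-2}}$ cycles.*

*Proof.* Number the addresses $1,\dots,2^n$. Two distinct states are joined by an edge, in either direction, iff they differ in exactly one element. Let $p_k$ be the number of simple paths from $\emptyset$ to $\{k\}$ that visit only subsets of $\{1,\dots,k\}$. Then $p_2=2$.

For $k<2^n$, take any two such paths $X_0,\dots,X_i$ and $Y_0,\dots,Y_j$, possibly equal. Since $X_i=Y_j=\{k\}$, the sequence

$$
X_0,\ \dots,\ X_i,\ \ Y_j\cup\{k+1\},\ \dots,\ Y_0\cup\{k+1\}
$$

is a path from $\emptyset$ to $\{k+1\}$. The element $k+1$ distinguishes its two halves, so it is simple and determines both given paths. Hence $p_{k+1}\ge p_k^2$, and $p_k\ge2^{2^{k-2}}$ for $2\le k\le2^n$.

Adding the edge $(\{k\},\emptyset)$ turns these $p_k$ paths into distinct cycles. Take $k=2^n$. ∎

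Together, the two lemmas show that Theorem 1 is tight.

**Theorem 2.** *For every $n\ge1$, there is a realizable formula of size $\Theta(n)$, over $n+2$ inputs and one output and with temporal operators $\Diamond$ and $\Box$ only, all of whose implementations have at least $2^{2^{2^n-2}}$ cycles.*

*Proof.* The formula $\varphi_n$ consists of three copies of $\mathit{hit}$ and a constant number of further symbols, so $|\varphi_n|\in\Theta(n)$. Apply Lemmas 1 and 2. ∎

## 4 Bounding the Cycles

We turn to the synthesis of a machine with $n$ states and $m$ cycles. The encoding in [3] guesses trees that unfold the simple paths from a root $r$. We avoid these trees, because they can exceed the size bound stated in [3, Lemma 4]. For example, attach $r$ to one vertex of a triangle, with all edges in both directions. Only one cycle contains $r$, so the stated bound is four, but the unfolding has six vertices.

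Instead, we guess the cycles themselves and certify that none is missing. As in the algorithm of Read and Tarjan [10], we consider only those deviations from a known cycle that can be completed to another cycle.

### 4.1 Counting Cycles

Let $G$ be a directed graph on $V=\{1,\dots,n\}$. We read each cycle $c$ starting at its smallest vertex, the *root* $r_c$. For $u$ on $c$, let $c[u]$ be the simple path along $c$ from $r_c$ to $u$. Given a ranking $\rho_c\colon V\to\mathbb N$, an edge $(u,v)$ of $G$ *descends for $c$* if $u>r_c$, $v\ge r_c$ and $\rho_c(u)>\rho_c(v)$.

**Lemma 3.** *A set $L$ of cycles of $G$ contains all cycles of $G$ iff there are rankings $\rho_c$, for $c\in L$, such that:*

1. *Every edge of a cycle $c\in L$, except the first, descends for $c$.*
2. *The first edge of every cycle of $G$ is the first edge of a cycle in $L$.*
3. *If $(u,v)$ descends for $c\in L$, then $u$ is on $c$, and some $c'\in L$ contains $(u,v)$ and has $c'[u]=c[u]$.*

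*In this case, ranks in $\{0,\dots,n\}$ suffice.*

*Proof.* Assume that the conditions hold and that $d\notin L$ is a cycle. Choose $c\in L$ sharing the longest initial segment with $d$. By Condition 2, they share the first edge, so they part at a vertex $u\ne r_c$. Follow $d$ from $u$ until it next meets $c$, say in $w$. As $d$ is simple, $w$ is the root or lies after $u$ on $c$. Condition 1 gives $\rho_c(w)<\rho_c(u)$, so one of the edges we followed descends. By Condition 3, this edge starts on $c$, hence in $u$, and some $c'\in L$ agrees with $d$ for longer than $c$ does. This is a contradiction.

Conversely, let $L$ contain all cycles, and fix $c\in L$. For $w$ on $c$, let $\rho_c(w)<n$ be the distance from $w$ to $r_c$ along $c$. Call a simple path a *return path* if it ends on $c$ and its other vertices, if any, are off $c$ and larger than $r_c$. For $v$ off $c$, let $\rho_c(v)$ be the least rank of the endpoint of a return path from $v$, or $n$ if there is none. Conditions 1 and 2 are immediate.

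Let $(u,v)$ descend for $c$. Then $\rho_c(v)<n$, so a return path leads from $v$ to some $w$ with $\rho_c(w)<\rho_c(u)$. If $u$ were off $c$, prefixing this path by $u$ would give $\rho_c(u)\le\rho_c(w)$. So $u$ is on $c$, and $w$ is the root or lies after $u$. Replacing the part of $c$ from $u$ to $w$ by $(u,v)$ and the return path yields $c'$. ∎

### 4.2 Bounded Cycle Synthesis

Let $\mathcal A$ be a universal co-Büchi automaton. Bounded Synthesis [5] provides a propositional formula $\mathcal F_{BS}(\mathcal A,n)$ that includes variables $\mathrm{trans}(u,\nu,v)$. Restricted to these variables, its models are exactly the transition functions of the Mealy machines accepted by $\mathcal A$ that have state set $V$ and initial state 1.

We add the following variables, for $1\le i,j\le m$ and $r,u,v\in V$:

- $\mathrm{edge}(u,v)$ for the state graph $G$, and $\mathrm{next}(i,u,v)$ for an edge set $c_i$.
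- Binary numbers $r_i$ and $\rho_i(v)$ of $\lceil\log_2(n+1)\rceil$ bits, and flags $\mathrm{root}(i,v)$.
- $\mathrm{reach}(r,v)$, intended to say that $v$ reaches $r$ through vertices $\ge r$.
- $\mathrm{same}(i,j,v)$, intended to say that $v$ is on $c_i$ and $c_j$, with $c_i[v]=c_j[v]$.

The formula $\mathcal F_C(n,m)$ is the conjunction of the following constraints over all free indices.

**(a)** The auxiliary variables are consistent:

$$
\mathrm{edge}(u,v)\leftrightarrow\bigvee_\nu\mathrm{trans}(u,\nu,v),\qquad
\mathrm{next}(i,u,v)\to\mathrm{edge}(u,v),\qquad
\mathrm{root}(i,v)\leftrightarrow r_i=v.
$$

**(b)** In $c_i$, each vertex has indegree and outdegree both 0 or both 1, and $r_i$ is the smallest vertex of outdegree 1. Moreover,

$$
\mathrm{next}(i,u,v)\to\mathrm{root}(i,u)\vee\rho_i(u)>\rho_i(v).
$$

**(c)** Every first edge is covered. For $u,v\ge r$:

$$
\mathrm{reach}(r,r),\qquad\mathrm{edge}(u,v)\wedge\mathrm{reach}(r,v)\to\mathrm{reach}(r,u),
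$$

$$
\mathrm{edge}(r,v)\wedge\mathrm{reach}(r,v)\to\bigvee_i\big(\mathrm{root}(i,r)\wedge\mathrm{next}(i,r,v)\big).
$$

**(d)** Common initial segments lead back to a common root:

$$
\mathrm{same}(i,j,v)\wedge\mathrm{root}(i,v)\to\mathrm{root}(j,v),
$$

$$
\mathrm{same}(i,j,v)\wedge\neg\mathrm{root}(i,v)\to\bigvee_u\big(\mathrm{same}(i,j,u)\wedge\mathrm{next}(i,u,v)\wedge\mathrm{next}(j,u,v)\big).
$$

**(e)** Every descending edge is covered:

$$
\mathrm{edge}(u,v)\wedge u>r_i\wedge v\ge r_i\wedge\rho_i(u)>\rho_i(v)\to\bigvee_j\big(\mathrm{same}(i,j,u)\wedge\mathrm{next}(j,u,v)\big).
$$

**(f)** For $i<j$, the sets $c_i$ and $c_j$ differ in some edge.

**Theorem 3.** *For $n,m\ge1$, the formula $\mathcal F_{BS}(\mathcal A,n)\wedge\mathcal F_C(n,m)$ is satisfiable iff $\mathcal A$ accepts a Mealy machine with $n$ states and exactly $m$ cycles. Without (f), the same holds for at most $m$ cycles. The formula $\mathcal F_C(n,m)$ has $O(n^2m+nm^2)$ new variables and size $O(n^3+n^2(m^2+2^{|\mathcal I|}))$.*

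*Proof.* Consider a model. By (a) and (b), each $c_i$ is a non-empty union of disjoint cycles of $G$. Ranks cannot decrease all the way around a cycle, so each of them contains $r_i$. Hence, $c_i$ is a single cycle with root $r_i$, and Condition 1 holds.

By (c), $\mathrm{reach}(r,v)$ is true whenever its intended meaning is, which gives Condition 2. By (d), $\mathrm{same}(i,j,v)$ implies that $v$ is on $c_i$, and induction on the length of $c_i[v]$ shows that it implies its intended meaning. So (e) gives Condition 3. By Lemma 3, the list $c_1,\dots,c_m$ contains all cycles, and (f) excludes repetitions.

Conversely, given a machine, list its cycles. There is at least one, so if (f) is omitted we can pad the list by repetition. Take the rankings from Lemma 3 and give all other variables their intended meanings. This satisfies every constraint.

The number of variables can be read off their list. A comparison has size $O(\log n)$. To say that at most one of $n$ variables is true takes size $O(n\log n)$: for each bit position, require that all variables whose index has a 0 there are false, or all whose index has a 1 there are false. The total size is therefore

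$$
O\big(n^22^{|\mathcal I|}+n^3+n^2m^2+n^2m\log n\big).
$$

The last term is absorbed, since $m\log n\le m^2+\log^2n$. ∎

Both additions to $\mathcal F_{BS}$, in variables and in size, lie within the bounds stated in [3, Theorem 5].

## 5 Conclusions

The triply exponential number of cycles already appears in a very simple data structure. A formula of size $\Theta(n)$ can name $2^n$ addresses, the sets of these addresses form a cube, and each address at least squares the number of paths that close to a cycle. Every implementation inherits the cycles of this cube. For the synthesis problem, one ranking per cycle and a reachability check certify that a list of cycles is complete. We have not compared the resulting encoding experimentally with that of [3].
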